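# THE LARGEST COVARIATE EFFECT COMPATIBLE WITH EXPONENTIAL CORRELATION IN BINARY SPATIAL DATA

Claude

*Autonomous unpublished manuscript*

Quasi-likelihood analysis of binary data on a grid combines a logistic model for the means with a correlation $a\rho^{d}$ at distance $d$. We ask how large the effect of a binary covariate can be if a distribution with these moments is to exist for every arrangement of the covariate. On a line, with $a=1$ and $\rho\to1$, the answer has order $1-\rho$. In the plane we show that it has order $(1-\rho)^2$ for the $L_1$ and $L_\infty$ distances. For the Euclidean distance, and for every $L_p$ distance with $1<p\le2$, it has order $(1-\rho)^{3/2}$ up to the square root of a logarithm. A nugget effect adds $1-a$ to each order. The Euclidean construction reproduces all means and correlations exactly, and rests on an $L^1$ discrepancy inequality for curves with Brownian slope.

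**1. Introduction.** Suppose that the presence of maple is recorded at each site of a grid, with the presence of hickory as a covariate. Lin and Clayton [8] analyze such data through the model

$$\operatorname{logit}\theta_s=\beta_0+\beta_1x_s,\qquad \gamma_{st}=a\rho^{\|s-t\|_p}\quad(s\ne t).\tag{1.1}$$

Here $s\in\mathbb Z^2$, $Y_s$ is binary, $\theta_s=EY_s$, $\gamma_{st}=\operatorname{corr}(Y_s,Y_t)$, and $x_s\in\{0,1\}$ is the design. Their estimating equation uses only these moments, but their limit theorems concern a binary field that has them. The investigator does not choose where the hickories grow. For which effects $\beta_1$, then, does such a field exist whatever the design?

We call $\beta_1$ *admissible*, for given $a,\rho,p,\beta_0$, if a binary vector satisfying (1.1) exists on every finite grid and for every design. By compactness, this is equivalent to existence on $\mathbb Z^2$ for every design.

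Chaganty and Joe [1] studied the compatibility of binary means and correlations. On a line with $a=1$, a Markov chain attains the pairwise Fréchet bound $|\beta_1|\le2\log(1/\rho)$. Oman and Zucker [9] accommodate unequal means by changing the correlation model. In the plane, exponential correlation with a *constant* mean is produced by Poisson lines [13] and by random balls (see [5]). General criteria for realizability are known [2, 3], but consist of very large families of inequalities. To our knowledge, the order of the admissible range in the plane has not been determined for any $p$.

The exponent $3/2$ can be anticipated as follows. Write $\rho=e^{-\varepsilon}$. The field is often constant on a square of side nearly $1/\varepsilon$, so a contrast on that square cannot have a mean much larger than its standard deviation. For a rough design these have orders $\beta_1\varepsilon^{-2}$ and $\varepsilon^{-1/2}$. The harder task is to show that effects of order $\varepsilon^{3/2}$ can be produced for every design without disturbing a single correlation.

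Our constructions use the Poisson representation of Park, Park and Shin [10] and the lattice fields of Pickard [11]. The main new tool is Lemma A.2. Its closest relatives are the square-root discrepancy bounds for segments and circular arcs on a checkerboard [6, 7], which are obtained from $L^2$ estimates. We need an $L^1$ estimate for arbitrary real weights.

Section 2 gives the admissible range, and Section 3 a consequence for quasi-likelihood (QL) inference. The Euclidean construction is in the Appendix.

**2. The range of admissible effects.** We work under strong dependence.

ASSUMPTION 2.1. $\rho=e^{-\varepsilon}$ with $0<\varepsilon\le\varepsilon_0$, a sufficiently small absolute constant, and $\nu=1-a$ lies in $[0,1/2]$.

NOTATION. The letters $c,C$ denote positive absolute constants that may change from line to line, and $|\cdot|$ is the Euclidean norm. Put $\delta=|\beta_1|$, $h_s=\frac12\operatorname{logit}\theta_s$, $\sigma_s^2=\theta_s(1-\theta_s)$ and $X_s=(Y_s-\theta_s)/\sigma_s$. Then $\theta_s=\sigma_se^{h_s}$, $1-\theta_s=\sigma_se^{-h_s}$ and $X_s\in\{e^{-h_s},-e^{h_s}\}$. A pair $(h,\gamma)$ is *realizable* if some binary vector has the corresponding means and correlations.

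THEOREM 2.1. *Under Assumption 2.1, the following hold for every $\beta_0$.*

(a) *For $1\le p\le\infty$, every admissible $\beta_1$ satisfies*
$$|\beta_1|\le C\big(\nu+\varepsilon^{3/2}\sqrt{\log(1/\varepsilon)}\big).$$

(b) *For $1<p\le2$, $\beta_1$ is admissible whenever*
$$|\beta_1|\le \nu+c\{(p-1)\varepsilon\}^{3/2}.$$

(c) *For $p\in\{1,\infty\}$, every admissible $\beta_1$ satisfies $|\beta_1|\le C(\nu+\varepsilon^2)$. Conversely, there are $c',\varepsilon'>0$, depending only on $\beta_0$, such that $\beta_1$ is admissible whenever $\varepsilon\le\varepsilon'$ and $|\beta_1|\le\nu+c'\varepsilon^2$.*

Part (b) follows from a result that needs neither a grid nor a binary covariate. It is proved in the Appendix.

THEOREM 2.2. *Let $\mathcal S\subset\mathbb R^2$ be finite, with distinct points at least $\varepsilon$ apart, where $\varepsilon\le\varepsilon_0$. If $|\operatorname{logit}\theta_s-\beta_0|\le c\varepsilon^{3/2}$ on $\mathcal S$ for some $\beta_0$, then there is a binary vector with means $\theta_s$ and correlations $e^{-|s-t|}$.*

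Two standard operations take care of the nugget and of the metric.

LEMMA 2.1. *Let $(h,\gamma)$ be realizable on a finite planar set.*

(a) *If $|h'_s-h_s|\le\frac12\log(1/a)$ for all $s$, then $h'$ is realizable with correlations $a\gamma_{st}$, $s\ne t$.*

(b) *If $N$ is a seminorm on $\mathbb R^2$, then $h$ is realizable with correlations $\gamma_{st}e^{-N(s-t)}$.*

PROOF. (a) Given $Y$, draw independent binary variables with success probabilities $\theta'_s+\sqrt a\,\sigma'_sX_s$. The hypothesis places these in $[0,1]$, and the moments are as stated.

(b) Every planar seminorm has the form $\int|\langle z,n\rangle|\,\mu(dn)$ for a finite measure $\mu$ on the unit circle [12]. Hence there is a Poisson line process in which the number of lines separating $s$ from $t$ has mean $N(s-t)$. Use an independent copy of $Y$ in each cell, as in [13]. □

Since $\log(1/a)\ge\nu$, it suffices to prove the existence statements of Theorem 2.1 for $a=1$.

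PROOF OF THEOREM 2.1(b). Let $n(\vartheta)=\|(\cos\vartheta,\sin\vartheta)\|_p$. Then $n'$ is absolutely continuous and $n\le2^{1/p-1/2}$, so
$$n+n''=(p-1)|\cos\vartheta\sin\vartheta|^{p-2}n^{1-2p}\ge(p-1)2^{1/p-1/2}\ge p-1.$$
Thus $N(z)=\|z\|_p-(p-1)|z|$ is convex, and is a seminorm. Apply Theorem 2.2 to the grid scaled by $(p-1)\varepsilon$, and then Lemma 2.1(b) with $\varepsilon N$. □

We turn to the upper bounds. For any binary pair,

$$P(Y_s=1,Y_t=0)=\sigma_s\sigma_t(e^{h_s-h_t}-\gamma_{st}).\tag{2.1}$$

Two neighbors with different covariate values therefore force $\delta\le2\log\{1/(a\rho)\}\le2\varepsilon+4\nu$. This proves both upper bounds when $\nu\ge\varepsilon$, so we may assume

$$\nu<\varepsilon,\qquad\delta\le6\varepsilon.\tag{2.2}$$

Let $\sigma$ be the standard deviation at $x_s=0$. Then $\sigma_s=\sigma\{1+O(\delta)\}$, and the two possible means differ by an amount between $c\sigma^2\delta$ and $C\sigma^2\delta$.

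LEMMA 2.2. *Assume (2.2). Let $\ell\ge1$ be the least power of two with $\varepsilon^2\ell^2\ge\nu$, and let $L\in[\ell,1/\varepsilon]$ be a power of two. Suppose that $Y$ satisfies (1.1) on $Q=\{0,\dots,L\}^2$. If $\mathcal A$ is the event that $Y$ is constant on $Q\cap\ell\mathbb Z^2$, then*
$$P(\mathcal A^c)\le C\sigma^2(\varepsilon L+\varepsilon^2L^2\log L),\qquad P(\mathcal A,\,Y_s\ne Y_0)\le C\sigma^2(\nu+\varepsilon^2)\quad(s\in Q).$$

PROOF. For distinct $s,t$ in one row or column, at distance $r\le L$, (2.1) gives
$$P(Y_s\ne Y_t)=2\sigma^2\varepsilon r+O\{\sigma^2(\nu+\varepsilon^2r^2)\}.$$
For $u$ strictly between $s$ and $t$, call the event $Y_s=Y_t\ne Y_u$ a defect. Its probability is

$$\tfrac12\{P(Y_s\ne Y_u)+P(Y_u\ne Y_t)-P(Y_s\ne Y_t)\}\le C\sigma^2(\nu+\varepsilon^2r^2),\tag{2.3}$$

because the linear terms cancel.

The corners of $Q$ disagree with probability at most $C\sigma^2\varepsilon L$. Refine the grid dyadically down to spacing $\ell$. In passing from spacing $r$ to $r/2$, we add $O(L^2/r^2)$ sites: first the midpoints of edges, then the centers of cells. Each is the midpoint of two sites already present in its row or column. As $\nu\le\varepsilon^2r^2$, the probability of a defect during this step is at most $C\sigma^2\varepsilon^2L^2$. Summing over the steps proves the first bound.

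Now place $s$ in a cell of side $\ell$, and let $s',s''$ be its projections on the top and bottom sides. On $\mathcal A$, the event $Y_s\ne Y_0$ requires a defect at $s'$ or $s''$ between two corners, or at $s$ between $s'$ and $s''$. Apply (2.3), noting that $\varepsilon^2\ell^2\le\varepsilon^2+4\nu$. □

PROOF OF THEOREM 2.1(a). Let $\kappa\in(0,1)$ be a small constant, and let $L$ be the largest power of two not exceeding $\kappa/(\varepsilon\sqrt{\log(1/\varepsilon)})$. For small $\varepsilon$ we have $\ell\le2\varepsilon^{-1/2}\le L$.

Tile $\{0,\dots,L-1\}^2$ by dominoes. On each domino put weights $b_s=1$ and $b_s=-1$ in an independent random order, and put $b_s=0$ elsewhere. With $\Gamma$ the correlation matrix, the mean of $b^T\Gamma b$ is $L^2(1-a\rho)\le2\varepsilon L^2$. Fix a choice with $b^T\Gamma b\le2\varepsilon L^2$, and take the design $x_s=\mathbf 1\{b_s=1\}$.

Suppose that $Y$ exists, and let $S=\sum b_sY_s$. From $S-ES=\sum b_s\sigma_sX_s$ we obtain
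$$|ES|\ge c\sigma^2\delta L^2,\qquad (ES^2)^{1/2}\le C\sigma(\sqrt\varepsilon L+\delta L^2).$$
Also $S=\sum b_s(Y_s-Y_0)$, and $P(\mathcal A^c)\le C\kappa\sigma^2$. Split $ES$ over $\mathcal A$ and $\mathcal A^c$, using Lemma 2.2 on the first and the Cauchy–Schwarz inequality on the second. This gives
$$c\delta\le C(\nu+\varepsilon^2)+C\sqrt\kappa\,(\sqrt\varepsilon/L+\delta).$$
For small $\kappa$ the last term is absorbed on the left, and the result follows. □

For the $L_1$ distance, both halves of the problem reduce to a single square.

LEMMA 2.3. *Fix $\beta_0$, and let $\delta\le c'\varepsilon^2$ with $c'$ and $\varepsilon$ sufficiently small. For every design on the corners of a square there is a law on $\{0,1\}^4$ under which any three consecutive corners form a Markov chain, with the means (1.1) and correlation $\rho$ between neighbors.*

PROOF. Constants here may depend on $\beta_0$, and $\theta$ denotes the mean at $x_s=0$. Number the corners cyclically. Let $\mu$ be the signed measure whose density relative to the product of the marginals is
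$$1+\rho\sum_jX_jX_{j+1}+\rho^2\sum_jX_{j-1}X_{j+1}(X_j^2-1)+\rho^2(X_1X_3+X_2X_4)+\omega X_1X_2X_3X_4.$$
Integrating out $X_4$ leaves $(1+\rho X_1X_2)(1+\rho X_2X_3)$, the required Markov law. The same holds for the other corners, so only positivity needs proof.

Changing $\omega$ adds equal amounts to $\mu(1010)$ and $\mu(0101)$. Choose $\omega$ so that the smaller of these is zero. By (2.1), the mass $M_j(y)$ of $\{Y_j=y,\ Y_{j-1}=Y_{j+1}=1-y\}$ satisfies
$$M_j(1)=\theta(1-\theta)^2(1-\rho)^2+O(\delta),\qquad M_j(0)=\theta^2(1-\theta)(1-\rho)^2+O(\delta).$$
Checking the configurations one by one gives the identity
$$\theta_1-\theta_2+\theta_3-\theta_4=\sum_j(-1)^{j+1}\{M_j(1)-M_j(0)\}-2\{\mu(1010)-\mu(0101)\}.$$
Both alternating configurations therefore have mass $O(\delta)$.

A configuration in which only corner $j$ has the value $y$ now has mass $M_j(y)-O(\delta)$. This is positive and of order $\varepsilon^2$ when $c'$ is small. By (2.1), each of the four configurations like $1100$ has mass $\sigma^2\varepsilon+O(\varepsilon^2)$. The constant configurations have masses $\theta+O(\varepsilon)$ and $1-\theta+O(\varepsilon)$. All masses are nonnegative. □

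PROOF OF THEOREM 2.1(c). For the upper bound, take the corners of a unit square if $p=1$, and the points $(\pm1,0),(0,\pm1)$ if $p=\infty$. Adjacent points are at distance 1 and opposite points at distance 2. Let the covariate alternate around the cycle. The variable $S=Y_1-Y_2+Y_3-Y_4$ is an integer, so $|ES|\le ES^2$, an inequality of hypermetric type [2]. Moreover,

$$\operatorname{var}S=2(\sigma_1-\sigma_2)^2(1+a\rho^2)+4\sigma_1\sigma_2\{\nu+a(1-\rho)^2\}.\tag{2.4}$$

With (2.2), this yields $c\sigma^2\delta\le C\sigma^2(\nu+\varepsilon^2)$.

For existence with $p=1$ we follow Pickard [11]. Generate a Markov chain along the left column and top row of the grid. Then fill in the squares, drawing each southeast corner from its conditional law in Lemma 2.3 given the other three corners.

Each step replaces one three-site Markov segment of the current staircase by another with the same endpoints. By induction, every staircase from southwest to northeast is a Markov chain. The joint law, whatever the order of filling, is
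$$\prod_{\text{squares}}\mu_\square\prod_{\text{interior sites}}\mu_s\Big/\prod_{\text{interior edges}}\mu_e ,$$
where $\mu_s$ and $\mu_e$ are the one-site and two-site marginals. This expression does not depend on the starting corner, so staircases in the other direction are also Markov.

For neighbors, $E(X_t\mid X_s)=\rho X_s$. Hence $\gamma_{st}=\rho^{\|s-t\|_1}$ for all pairs. For $p=\infty$, map $s$ to $(s_1+s_2,s_1-s_2)$ and use the case $p=1$ with $\sqrt\rho$. □

**3. Application to quasi-likelihood inference.** The restriction is already substantial on four sites. Take $p=1$, $a=1$, $\rho=0.9$ and $\beta_0=-\beta_1/2$. The pairwise bounds allow $\delta\le0.21$. For the alternating design, $|ES|=2\tanh(\delta/4)$, while (2.4) gives $\operatorname{var}S\le0.01$. The inequality $|ES|\le ES^2$ then excludes every $\delta\in[0.021,0.21]$, which is nine tenths of the pairwise range.

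Existence also limits the signal available to a QL test. Let $\mathbf V$ be the covariance matrix.

COROLLARY 3.1. *Let $a=1$ and $1\le p\le\infty$. Let $L\le c/(\varepsilon\sqrt{\log(1/\varepsilon)})$ be a power of two. If (1.1) holds on $\{0,\dots,L\}^2$, with any design, then $(b^T\theta)^2\le b^T\mathbf Vb$ whenever $\sum b_s=0$.*

PROOF. A constant design is trivial. Otherwise (2.2) holds, and Lemma 2.2 with $\ell=1$ shows that $S=b^TY$ vanishes with probability at least $1/2$. Hence $(ES)^2\le\frac12ES^2$. □

The QL variance of the difference between the two group means is the variance of its generalized least squares estimator, which is such a contrast. On these grids, therefore, parameter values with nominal noncentrality above 1 for that difference correspond to no binary distribution.

**4. Discussion.** For the two metrics emphasized in [8], the admissible range shrinks with different exponents, 2 and $3/2$. Neither is the exponent 1 suggested by pairs of sites. The nugget has a simple role. By Lemma 2.1, $a\le e^{-|\beta_1|}$ always guarantees existence. By Theorem 2.1(a), a nugget of order $|\beta_1|$ is necessary once $|\beta_1|$ exceeds a constant multiple of $\varepsilon^{3/2}\sqrt{\log(1/\varepsilon)}$.

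Two gaps remain. We have not decided whether the factor $\sqrt{\log(1/\varepsilon)}$ is needed; it comes from the number of dyadic steps in Lemma 2.2. For $2<p<\infty$ we have not matched the upper bound when $a=1$, because no Euclidean summand can be split from the norm.

The bounds concern the worst design, and a particular design may allow larger effects. Our constants are not explicit, so the theorem does not decide the Lansing Woods fit of [8], where $\rho\approx0.40$.

## APPENDIX

Here we prove Theorem 2.2. A kernel is a symmetric function on $\mathcal S\times\mathcal S$. We write $r=|s-t|$ and multiply kernels entrywise.

NOTATION. Let $\mathcal K$ be the convex cone generated by the kernels $\mathbf 1_B(s)\mathbf 1_B(t)$, $B\subset\mathcal S$. It is closed, and it is stable under products. Write $k\ll l$ if $l+k$ and $l-k$ both belong to $\mathcal K$.

This relation is transitive and is preserved by sums and integrals. It is also preserved by products, since
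$$2(l_1l_2\pm k_1k_2)=(l_1+k_1)(l_2\pm k_2)+(l_1-k_1)(l_2\mp k_2).$$

LEMMA A.1. (a) *If $f\in C^3[0,\infty)$ and $|f^{(i)}(r)|\le e^{-\kappa r}$ for $0\le i\le3$ and some $\kappa>0$, then $f(r)\ll C_\kappa e^{-\kappa r}$.*

(b) *If $0<\lambda\le1$ and $\Psi(r)=\log(1+\lambda e^{-r})$, then $c\lambda e^{-r}\ll\Psi(r)$.*

(c) *Every kernel with $|k(s,t)|\le\varepsilon^4e^{-r}$ satisfies $k\ll Ce^{-r}$.*

PROOF. Let $\operatorname{sph}(u)=1-\frac32u+\frac12u^3$ for $u\le1$, and zero otherwise. The kernel $\operatorname{sph}(r/D)$ is the normalized volume of the intersection of two balls of diameter $D$ in $\mathbb R^3$, centered at $s$ and $t$. It therefore lies in $\mathcal K$. For $f$ as in (a) we have the classical inversion formula (see [4])
$$f(r)=\int_0^\infty\operatorname{sph}(r/D)\,w_f(D)\,dD,\qquad w_f(D)=\tfrac13\{Df''(D)-D^2f'''(D)\},$$
which is verified by differentiating twice. The weight of $e^{-\kappa r}$ is $\frac13(\kappa^2D+\kappa^3D^2)e^{-\kappa D}$. Comparing weights proves (a).

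For (b), note that $\Psi''(D)\ge\lambda e^{-D}/4$ and $-\Psi'''(D)\ge\Psi''(D)\tanh(D/2)$. Thus $w_\Psi(D)\ge c\lambda(D+D^2)e^{-D}$.

For (c), let $I$ be the identity kernel. Separation gives $\sum_te^{-|s-t|}\le C\varepsilon^{-2}$. The kernels $\varepsilon^4e^{-r}\pm k+C\varepsilon^2I$ are therefore nonnegative and diagonally dominant, so they are generated by pairs and singletons. Finally, $\operatorname{sph}(r/D)=I$ for $D<\varepsilon$. These diameters have weight at least $c\varepsilon^2$ in $e^{-r}$, so $c\varepsilon^2I\ll e^{-r}$. □

The next lemma supplies the exponent $3/2$.

LEMMA A.2. *On a disc of diameter 1 there is a random field $\xi$ with values $\pm1$, distributed as $-\xi$, with the following properties.*

(a) *$P(\xi_s=\xi_t)=\chi(|s-t|)$ for some $\chi\in C^\infty[0,1]$.*

(b) *For $\varepsilon\le\varepsilon_0$, every $\varepsilon$-separated subset of the disc and all real weights $b_s$,*
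$$E\Big|\sum b_s\xi_s\Big|\ge c\,\varepsilon^{3/2}\sum|b_s|.$$

PROOF. *Step 1: the field.* Dilate by $R=1/\varepsilon$, so that the sites are 1-separated, and center the disc at $(R,0)$. Let $A$ be the stationary solution of
$$dA=-R^{-1}A\,du+(2/R)^{1/2}dW,$$
with $W$ a Brownian motion. Put $\phi(u)=\int_0^uA$ and $U=2R+\sup_{[0,2R]}|\phi|$. Give $(\phi,\tau)$ the law $P(d\phi)\mathbf 1\{|\tau|\le U\}\,d\tau/(2EU)$, and set
$$\xi_s=\operatorname{sgn}y_s,\qquad y_s=s_2-\phi(s_1)-\tau.$$
Finally, apply an independent uniform rotation of the disc and an independent random sign. By scaling, the field on the original disc does not depend on $R$, and $EU=C_0R$.

Before rotation, let $s-t=Rr(\cos\vartheta,\sin\vartheta)$. With $Z$ standard normal and $\omega(v)^2=2(v-1+e^{-v})/v^2$,
$$P(\xi_s\ne\xi_t)=\frac r{2C_0}E\big|\sin\vartheta-\omega(r|\cos\vartheta|)Z\cos\vartheta\big|.$$
The function $\omega$ is smooth and positive on $[0,1]$. The derivative of $E|\sin\vartheta-wZ\cos\vartheta|$ in $w$ is $(2/\pi)^{1/2}|\cos\vartheta|\exp\{-\tan^2\vartheta/(2w^2)\}$. All derivatives in $r$ are therefore bounded uniformly in $\vartheta$, and averaging over $\vartheta$ proves (a).

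For (b), fix the rotation and the sign. From now on $E$ refers to the law $P$ of $\phi$, and $\tau$ is a real parameter. Put $F=\sum b_s\operatorname{sgn}y_s$ and $F_0=-\operatorname{sgn}(\tau)\sum b_s$. It suffices to show that

$$\int E|F-F_0|\,d\tau\ge cR^{-1/2}\|b\|_1.\tag{A.1}$$

Indeed, $F=F_0$ for $|\tau|>U-R$. Hence $\int_{|\tau|\le U}|F|\,d\tau\ge2R|\sum b_s|$, and the left side of (A.1) is at most $CE\int_{|\tau|\le U}|F|\,d\tau$. Division by $2EU$ then gives (b).

*Step 2: independent signs.* Let $m=R^{1/3}$, $u_j=u_0+jm$ and $I_j=[u_j,u_{j+1})$, using only the blocks $I_j\subset[0,2R]$. Let $M_j$ be the set of sites whose first coordinate lies in the middle third of $I_j$. Choose $u_0\in\{0,m/3,2m/3\}$ so that the sets $M_j$ together carry at least one third of $\|b\|_1$.

Fix a smooth $\psi$ with values in $[0,1]$, supported in $(0,1)$ and equal to 1 on $[1/3,2/3]$. Set
$$\psi_j(u)=\psi\{(u-u_j)/m\},\qquad k_j=(R/2)^{1/2}(\psi_j''+\psi_j'/R),\qquad Z_j=\|k_j\|_2^{-2}\int k_j\,dW.$$
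The $Z_j$ are independent centered normal variables. Their variances lie between $c$ and $C$, because $m^3=R$. Adding $k_j\,du$ to $dW$ adds $\psi_j$ to $\phi$. Thus $\phi=\phi^\perp+\sum Z_j\psi_j$, with $\phi^\perp$ independent of the $Z_j$.

Reversing the sign of $Z_j$ changes $F$ by
$$\Delta_j=\sum_{s_1\in I_j}b_s\{\operatorname{sgn}(y_s+2Z_j\psi_j(s_1))-\operatorname{sgn}y_s\}.$$
Given $\phi^\perp$ and the $|Z_j|$, the variable $F$ is a constant plus $\frac12\sum\pm|\Delta_j|$, with independent fair signs. Adding a constant to a symmetric variable cannot reduce its mean absolute value. Khintchine's inequality therefore gives

$$E|F-F_0|\ge cE\Big(\sum_j\Delta_j^2\Big)^{1/2}.\tag{A.2}$$

*Step 3: test variables.* On $I_j$ write
$$\phi(u)=\phi(u_j)+A(u_j)R\{1-e^{-(u-u_j)/R}\}+\zeta_j(u).$$
Both $\zeta_j$ and $Z_j$ depend only on the increments of $W$ over $I_j$. The event
$$\mathcal E_j=\{\sup\nolimits_{I_j}|\zeta_j'|\le1,\ \tfrac18\le Z_j\le\tfrac14\}$$
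has probability at least $c$, since $\sup_{I_j}|\zeta_j'|$ has order $(m/R)^{1/2}$.

Fix smooth functions $\varpi$ and $\Xi$ supported in $[-1,1]$. Take $\varpi\ge0$ and not identically zero, and take $\Xi$ even with $\Xi(0)=1$ and $\int\Xi=0$. For $0<\eta\le1/8$ define
$$T_j=\mathbf 1_{\mathcal E_j}\,\varpi(A(u_j))\sum_{t\in M_j}\operatorname{sgn}(b_t)\,\Xi'(y_t/\eta).$$
When $T_j\ne0$, the slope of $\phi$ on $I_j$ is at most 2 in modulus. Only $O(m)$ sites then contribute, so $|T_j|\le Cm$.

For distinct sites $s,t$ over $I_j$, regard $d_{st}=y_s-y_t$ as an affine function of $\alpha=A(u_j)$, with $\zeta_j$ fixed. Let $\Theta$ be bounded, even and supported in $[-2,2]$, with $\int\Theta=0$. Let $\Pi$ be smooth and supported in $[-1,1]$. On $\mathcal E_j$, for $|v|\le1/2$,

$$\Big|\int\Theta\{(d_{st}+v)/\eta\}\,\Pi(\alpha)\,d\alpha\Big|\le C_{\Theta,\Pi}\,\eta^3|s-t|^{-3}.\tag{A.3}$$

To see this, note that the integrand vanishes unless $|s_2-t_2|\le2|s_1-t_1|+3/4$. As $|s-t|\ge1$, this forces $|s_1-t_1|\ge|s-t|/12$, and so $|\partial d_{st}/\partial\alpha|\ge|s-t|/24$. Change variables and expand $\Pi$ to second order. The constant and linear terms integrate to zero, which proves (A.3). We also note that $\sum_{t\ne s}|s-t|^{-3}\le C$.

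Since $\int\operatorname{sgn}(y+d)\,\Xi'(y/\eta)\,dy=-2\eta\,\Xi(d/\eta)$, we have
$$\int\Delta_jT_j\,d\tau=2\eta\mathbf 1_{\mathcal E_j}\varpi(A(u_j))\sum_{s_1\in I_j}\sum_{t\in M_j}b_s\operatorname{sgn}(b_t)\Big\{\Xi\Big(\frac{d_{st}}\eta\Big)-\Xi\Big(\frac{d_{st}+2Z_j\psi_j(s_1)}\eta\Big)\Big\}.$$
On $\mathcal E_j$ the expression in braces equals 1 when $s=t$. For $s\ne t$, use (A.3) with $\Pi$ equal to $\varpi$ times the standard normal density. This is legitimate because $A(u_j)$ is independent of $(\zeta_j,Z_j)$. Summing gives $\sum_j\int E\Delta_jT_j\,d\tau\ge(c\eta-C\eta^4)\|b\|_1$. We now fix $\eta$ as a small absolute constant, so that

$$\sum_j\int E\Delta_jT_j\,d\tau\ge c\|b\|_1.\tag{A.4}$$

*Step 4: the size of the test variables.* Fix $\tau$, and let $\mathcal F_j$ be generated by the process $A$ up to time $u_{j+1}$. We claim that

$$E\Big(\sum_{i>j}T_i^2\,\Big|\,\mathcal F_j\Big)\le CR.\tag{A.5}$$

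For fixed increments of $W$ over $I_i$, view $T_i$ as a function of $y=\phi(u_i)+\tau$ and $\alpha=A(u_i)$. As $y$ ranges over an interval $J$ of length $m$, only $O(m^2)$ sites can contribute. Discard the others, expand the square and integrate over all $y$. Apply (A.3) with $\Theta(v)=\int\Xi'(w+v)\Xi'(w)\,dw$ and $\Pi=\varpi^2$. The result is
$$\int_J\int T_i^2\,d\alpha\,dy\le Cm^2.$$

Let $i=j+1+k$ with $1\le k\le2m^2$. Given $\mathcal F_j$, the pair $(y,\alpha)$ is Gaussian and independent of the increments of $W$ over $I_i$. After dividing its coordinates by $k^{3/2}$ and $k^{1/2}/m$, its covariance matrix is
$$2\int_0^1z(w)z(w)^T\,dw,\qquad z(w)=\big((1-e^{-qw})/q,\ e^{-qw}\big)^T,\quad q=km/R.$$
This matrix is continuous and positive definite for $q\in[0,2]$, including the limit $q=0$. The conditional density of $(y,\alpha)$ is therefore at most $Cmk^{-2}\exp\{-c(y-\bar y)^2/k^3\}$, where $\bar y$ is the conditional mean of $y$. Partitioning the line into intervals $J$ gives
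$$E(T_i^2\mid\mathcal F_j)\le Cm^2\cdot mk^{-2}(1+k^{3/2}/m)=C(m^3k^{-2}+m^2k^{-1/2}).$$
Summing over $k$, and using $T_{j+1}^2\le Cm^2$, proves (A.5).

*Step 5: conclusion.* Let $K=C_1R$ with $C_1$ large, and let $\mathcal N_j=\{\sum_{i>j}T_i^2\le K\}$. By (A.5), $P(\mathcal N_j\mid\mathcal F_j)\ge1/2$. Considering the first $j$ for which $\mathcal N_j$ occurs shows that
$$\sum_jT_j^2\mathbf 1_{\mathcal N_j}\le K+\max_jT_j^2\le2K.$$
Since $\Delta_jT_j$ is $\mathcal F_j$-measurable, the Cauchy–Schwarz inequality gives
$$E\Big(\sum_j\Delta_j^2\Big)^{1/2}\ge(2K)^{-1/2}\sum_jE|\Delta_jT_j|\mathbf 1_{\mathcal N_j}\ge cR^{-1/2}\sum_jE\Delta_jT_j.$$
Integrating over $\tau$ and using (A.2) and (A.4) proves (A.1). □

By duality, Lemma A.2 lets us insert an arbitrary small function of the site into a kernel.

LEMMA A.3. *There is a smooth function $H$ on $[0,\infty)$, not depending on $\varepsilon$ or $\mathcal S$, with $H(r)\ge ce^{-r/3}$ and $|H^{(i)}(r)|\le Ce^{-r/3}$ for $0\le i\le3$. For every real function $g$ on $\mathcal S$ it satisfies*
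$$(g_s+g_t)H(r)\ll C\varepsilon^{-3/2}\|g\|_\infty\,e^{-r/3}.$$

PROOF. By homogeneity, let $\|g\|_\infty=\varepsilon^{3/2}$. Consider the sites in a disc $Q$ of diameter at most 1, carrying a copy of $\xi$. The vectors $(E[o(\xi)\xi_s])_s$ with $|o|\le1$ form a compact convex set whose support function is $b\mapsto E|\sum b_s\xi_s|$. By Lemma A.2(b), this set contains the cube $[-c\varepsilon^{3/2},c\varepsilon^{3/2}]^{\mathcal S\cap Q}$. Hence there is a function $o$ with $|o|\le C$ and $E[o(\xi)\xi_s]=g_s$ on $\mathcal S\cap Q$. By symmetry we may take $o$ odd.

Take two disjoint discs $Q,Q'$ with independent fields, and let $O$ be the sum of their two functions $o$. Let $B$ be the set of sites in $Q\cup Q'$ where the sign is $+1$. For $s,t\in Q\cup Q'$, oddness and independence give
$$E[O\,\mathbf 1_B(s)\mathbf 1_B(t)]=\tfrac14(g_s+g_t).$$
Also, $E[\mathbf 1_B(s)\mathbf 1_B(t)]$ equals $\chi(r)/2$ within a disc and $1/4$ between the discs. As $|O|\le C$,

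$$(g_s+g_t)\mathbf 1_{Q\cup Q'}(s)\mathbf 1_{Q\cup Q'}(t)\ll C\,E[\mathbf 1_B(s)\mathbf 1_B(t)].\tag{A.6}$$

Give the discs a common random diameter, with a smooth density that is positive exactly on $(1/2,1)$. Let $H_1(r)$ be the mean area of overlap of two such discs at distance $r$. This function is smooth on $[0,\infty)$, positive on $[0,1)$ and zero beyond.

Let $v$ be a smooth radial function on $\mathbb R^2$ that is zero for $|z|\le1$, positive for $|z|>1$, and equal to $e^{-|z|/3}$ for $|z|\ge2$. Put $\bar v=\int v$, and let $H_2$ be the planar convolution of $H_1$ and $v$. Integrate (A.6) over the diameter and over the centers $z,z'$, with weight $v(z-z')\,dz\,dz'$. With $H=2\bar vH_1+2H_2$, this gives
$$(g_s+g_t)H(r)\ll C\{\bar vH_1(r)\chi(r)+H_2(r)/2\}.$$
Every derivative of $H_2$ is $O(e^{-r/3})$. Moreover, $H_2>0$ for $r>0$, and $H_2\ge ce^{-r/3}$ for $r\ge3$. Thus $H$ has the stated bounds, and Lemma A.1(a) applied to the right side completes the proof. □

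PROOF OF THEOREM 2.2. Exchanging 0 and 1 if necessary, assume that $\lambda=e^{\beta_0}\le1$. Write $\operatorname{logit}\theta_s=\beta_0+2g_s$, with $\|g\|_\infty\le c_0\varepsilon^{3/2}$ and $c_0\le1/2$ to be chosen. Put $G=g_s+g_t$ and
$$\Lambda(s,t)=\log(1+\lambda e^{G-r})=\Psi(r-G).$$
We first show that $\Lambda\in\mathcal K$.

On $[-1,\infty)$, the derivatives of $\Psi$ of order at most five are bounded by $C\lambda e^{-r}$. Taylor's formula gives
$$\Lambda-\Psi=-(GH)\frac{\Psi'}H+\frac12(GH)^2\frac{\Psi''}{H^2}+k,\qquad |k|\le C\lambda c_0^3\varepsilon^{9/2}e^{-r}.$$
Lemmas A.3 and A.1 yield
$$GH\ll Cc_0e^{-r/3},\qquad \frac{\Psi'}H\ll C\lambda e^{-2r/3},\qquad \frac{\Psi''}{H^2}\ll C\lambda e^{-r/3},\qquad k\ll C\lambda c_0^3e^{-r}.$$
Multiplying and adding, we find $\Lambda-\Psi\ll Cc_0\lambda e^{-r}$. For a small absolute constant $c_0$, Lemma A.1(b) gives $\Lambda-\Psi\ll\Psi$. In particular, $\Lambda\in\mathcal K$.

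Write $\Lambda(s,t)=\sum_B\mu_B\mathbf 1_B(s)\mathbf 1_B(t)$ with $\mu_B\ge0$. As in [10], take independent Poisson variables $N_B$ with means $\mu_B$, and set $Y_s=\mathbf 1\{\sum_{B\ni s}N_B>0\}$. Then $P(Y_s=0)=e^{-\Lambda(s,s)}=1-\theta_s$, and
$$\operatorname{cov}(Y_s,Y_t)=(1-\theta_s)(1-\theta_t)\{e^{\Lambda(s,t)}-1\}=\sigma_s\sigma_te^{-|s-t|}.\qquad\square$$
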